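# A Steinitz theorem for $\mathbf K^\Delta$ in three dimensions

Claude

*Autonomous unpublished manuscript*

Let $\mathbf K$ be an unbounded convex polyhedron in $\mathbf R^3$ whose extreme points have a three-dimensional convex hull $\mathbf K^\Delta$. We characterize the facial structures that $\mathbf K$ and $\mathbf K^\Delta$ can have together, with no nondegeneracy assumption. Apart from elementary conditions, there is exactly one restriction: the facets of $\mathbf K^\Delta$ that are not facets of $\mathbf K$ must form a tree of nonrevisiting paths. This can be tested in polynomial time, and every admissible structure is attained with integer data. When the bounded edges of $\mathbf K$ form a 2-connected graph and $\mathbf K$ has at least two bounded facets, we deduce which adjacencies on $\mathbf K^\Delta$ are possible and which are forced. Finally, we find all the types of three-dimensional polyhedra whose extreme points can be coplanar without lying in a facet.

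*Keywords.* Unbounded polyhedron, convex hull of extreme points, Steinitz's theorem, nonrevisiting paths, equilibrium stresses, adjacency, dimension.

## 1. Introduction

Let $\mathbf K\subset\mathbf R^n$ be an unbounded convex polyhedron that has an extreme point, and write $\mathbf K^\Delta$ for the convex hull of its extreme points. We call extreme points *vertices* and unbounded edges *rays*. Two polyhedra have the same *type* if their posets of faces are isomorphic. The type does not record which rays are parallel. The earlier work closest to ours is the following.

(1) Chung, Murty and Chang [3] asked whether the type of $\mathbf K^\Delta$ can be deduced from that of $\mathbf K$. They showed that two vertices are adjacent on $\mathbf K^\Delta$ if they are adjacent on $\mathbf K$, or if they start the two rays of a two-dimensional face. We call these edges *evident*. Their examples in $\mathbf R^3$ show that there may be other edges, which depend on the data. For nondegenerate $\mathbf K$ of dimension $n$, they proved that $\dim\mathbf K^\Delta=n$ unless one facet contains every vertex. They gave a degenerate counterexample in $\mathbf R^3$ and left the degenerate case open.

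(2) Joswig, Kaibel, Pfetsch and Ziegler [4] studied how much of the type of $\mathbf K$ is determined by its vertex–facet incidences. Khachiyan et al. [5] proved that listing the vertices of $\mathbf K$ is NP-hard.

(3) By Steinitz's theorem, the graphs of 3-polytopes are the 3-connected planar graphs (see [10]). Barnette [1] proved that any cycle of such a graph can be made the shadow boundary of the polytope. Adding a half-line to this polytope, we obtain realizations of $\mathbf K$ and $\mathbf K^\Delta$ in a special case: the bounded faces of $\mathbf K$ form a disk, and no unbounded facet has three or more vertices.

Since the type of $\mathbf K$ does not determine that of $\mathbf K^\Delta$, the question behind (1) is which types can occur together. Theorem 1 answers it for $n=3$ when $\mathbf K^\Delta$ is three-dimensional, and Theorem 2 treats the remaining three-dimensional $\mathbf K$. Outside Barnette's case there is an obstruction, even for nondegenerate $\mathbf K$. It is expressed by the nonrevisiting paths familiar from work on the Hirsch conjecture [6].

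Most of the paper is the proof that there is no other obstruction. We use Tutte's equilibrium drawings [9] and Maxwell's lifting (see [7, 8]). The idea of inserting paths one at a time by small perturbations goes back to Barnette and Grünbaum [2].

## 2. Results on the facial structure of the pair $\mathbf K$, $\mathbf K^\Delta$

Let $\mathbf K\subset\mathbf R^3$ with $\dim\mathbf K^\Delta=3$, and let $G$ be the plane graph of $\mathbf K^\Delta$. An edge of $G$ is *old* if it is an edge of $\mathbf K$, and *new* otherwise. A face of $G$ is *old* if it is a facet of $\mathbf K$, *clipped* if it is $\mathbf F^\Delta$ for an unbounded facet $\mathbf F$ of $\mathbf K$, and *new* otherwise.

A *marking* of a 3-connected plane graph is any assignment of these labels to its edges and faces. It is *realizable* if it comes from some $\mathbf K$.

The old edges at a vertex divide its neighbourhood into angles. A *gap* is such an angle that contains a new face. Project the boundary of $\mathbf K$ onto that of $\mathbf K^\Delta$ from an interior point of $\mathbf K^\Delta$. An angle receives no ray iff it is an angle of an old or clipped face, so the gaps are exactly the angles that receive rays. Hence the marking and the number of rays in each gap determine the types of both polyhedra. These numbers are *admissible*: each is at least 1, and at least 2 at a vertex with only one old edge.

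Let $Z$ be the part of the dual graph $G^*$ formed by the new edges and the faces that are not old. A path in $G^*$ is *nonrevisiting* if, whenever two of its faces contain a vertex $v$, every edge of $G$ crossed between them contains $v$.

**Theorem 1.** *A marking of a 3-connected plane graph is realizable iff*

(a) *old faces have only old edges, and $Z$ is a nonempty tree;*

(b) *each clipped face has exactly one new edge, and shares it with a new face;*

(c) *either $Z$ is a single node, or it has an edge $e$ such that every path in $Z-e$ starting at an end of $e$ is nonrevisiting.*

*In that case any admissible numbers of rays can be prescribed as well, and $\mathbf K$ can be defined by integer data.*

We use normal cones throughout. For a vertex, edge or facet $X$ of a 3-polytope $Q$, let $X^*$ be the set of unit vectors $r$ such that every point of $X$ minimizes $r\cdot x$ on $Q$. These sets draw $G^*$ on the sphere. Its edges are arcs shorter than $\pi$, and its cells $v^*$ are convex polygons without antipodal points.

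Let $C$ be a pointed cone with extreme directions $d_1,\dots,d_k$, and let $R$ be the set of unit vectors $r$ with $r\cdot d_i>0$ for all $i$. Since $R$ is open,

$$X\text{ is a face of }Q+C\quad\text{iff}\quad X^*\cap R\ne\emptyset. \tag{1}$$

**Proof of necessity.** Take $Q=\mathbf K^\Delta$ and let $C$ be the recession cone of $\mathbf K$, so that $\mathbf K=Q+C$. By (1), $Z$ consists of the nodes and arcs that miss $R$. The connected open set $R$ meets every cell, so $Z$ has no cycle.

Let $H_i$ be the hemisphere $r\cdot d_i\le0$, and put $Z_i=Z\cap H_i$, as a set of points. Then $Z=\bigcup Z_i$. The vertices of a polytope that lie in a closed half-space induce a connected graph. Applied to the polar of $Q$, this shows that the nodes in $H_i$ induce a nonempty connected subgraph of $G^*$, which lies in $Z_i$. Every other point of $Z_i$ is joined within $Z_i$ to an end of its arc. So $Z_i$ is connected.

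For $i\ne j$, the half circle $r\cdot d_i=r\cdot d_j\le0$ is not contained in one cell, so it meets an arc at a point $q\in H_i\cap H_j$. This arc has an end in $H_i$ and an end in $H_j$. If these ends coincide, they give a point of $Z_i\cap Z_j$. Otherwise the whole arc lies in $H_i\cup H_j$, and $q\in Z_i\cap Z_j$. Thus $Z$ is connected, and (a) follows.

By the Helly property of subtrees, all the $Z_i$ have a common point. If $Z$ has edges, let $e$ be one that contains this point. A path in $Z-e$ starting at an end of $e$ finishes in some $Z_i$, and therefore lies in $Z_i$. Suppose two of its nodes are corners of $v^*$. The corners of $v^*$ in $H_i$ are consecutive, so the two nodes are joined by a path on the boundary of $v^*$ inside $H_i$. That path lies in the tree $Z$, so it is part of the given path. This proves (c).

The edges of a clipped face $\mathbf F^\Delta$ are the bounded edges of $\mathbf F$ and one segment through the relative interior of $\mathbf F$. This segment lies in no other facet of $\mathbf K$, which proves (b). □

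For an example, take an old path $123456$ and the clipped triangles $123$, $234$, $345$, $456$. With the least admissible numbers of rays, this describes a nondegenerate $\mathbf K$. The new faces must dissect the hexagon $135642$. The diagonals $14,15,16$ satisfy (a)–(c), with $e=16$. The diagonals $15,25,26$ also give the graph of a 3-polytope, and satisfy (a) and (b). But there are no old faces, so (c) forces the edge $e$ of $G$ to join two vertices that each have only one old edge. As $16$ is absent, this marking is not realizable.

## 3. On the construction of $\mathbf K$

We now prove sufficiency. Fix a marking that satisfies (a)–(c). We use three standard facts about a 3-connected plane graph. Its faces are induced cycles, two faces meet in at most a vertex or an edge, and deleting the vertices of a face leaves a connected graph.

Inside each new face, draw a parallel copy of each of its old edges. Call the resulting graph $\hat G$ and its two-sided faces *lenses*. The copies count as new edges, and what remains of a new face keeps its name.

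Lenses and clipped faces are *terminals*. Adding the lenses to $Z$ gives a tree $\hat Z$ whose leaves are exactly the terminals. Going round $\hat Z$ orders them cyclically. Pairs of consecutive terminals correspond to gaps: the path of $\hat Z$ between them crosses the new edges of that gap.

*A convex polygon of normals*

**Lemma 1.** *Let $Q$ be a 3-polytope with graph $G$. For a clipped face $\varphi$, put $r_\varphi=\varphi^*$. For a lens $\varphi$, let $r_\varphi$ be an inner point of the arc of its old edge, two lenses on the same edge being placed in their natural order. Suppose that the $r_\varphi$, in their cyclic order, are the corners of a convex spherical polygon that lies in an open hemisphere and misses $f^*$ for some new face $f$. Then the marking is realizable with any admissible numbers of rays.*

**Proof.** The tree $\hat Z$ is now drawn on the sphere, with leaves $r_\varphi$. For a gap at $v$, the corresponding path of $\hat Z$ runs along the boundary of $v^*$, and the corresponding side of the polygon is a chord of $v^*$. The chord passes through the interior of $v^*$, unless $v$ has only one old edge, in which case it runs along the arc of that edge. So the boundary of the polygon meets $\hat Z$ only in its leaves. The rest of $\hat Z$ is connected and contains $f^*$, so it lies outside the polygon. If $v$ has only one old edge, the interior of $v^*$ lies outside too, since it misses the boundary and adjoins $\hat Z$.

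We can therefore bend each side slightly outwards into a line through the interior of $v^*$ with the prescribed number of segments, keeping the polygon convex. Let $R$ be the interior of the new polygon. Each of these lines, with its path in $\hat Z$, bounds a cap of $v^*$. The caps lie outside $R$ and surround $\hat Z$ except at its leaves, so their union is the complement of $R$. Thus $R$ meets the drawing of $G^*$ exactly in $G^*\setminus\hat Z$.

Let $C$ be the cone dual to $R$, and put $\mathbf K=Q+C$. Every vertex has an old edge, because $Z$ has no cycle. By (1), the bounded faces of $\mathbf K$ are all the vertices, the old edges and the old faces. Any other facet $\varphi$ of $Q$ lies in a facet of $\mathbf K$ iff $\varphi^*$ is on the boundary of $R$, that is, iff $\varphi$ is clipped. The rays of $\mathbf K$ correspond to the sides of $R$. □

*Posts and pockets*

Until the last part of this section, assume that $Z$ has an edge and that both faces $f_0,f_1$ at the edge $e=st$ of (c) are new. Picture $s$ on the left, $t$ on the right, $f_1$ above and $f_0$ below. Then $\hat Z-e$ consists of an upper tree rooted at $f_1$ and a lower tree rooted at $f_0$. We describe everything for the upper tree. The lower one is treated as its mirror image.

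Each new face $f$ has a parent edge, which is $e$ for a root. The rest of its boundary in $\hat G$ is its *base*, directed from left to right. A *post* is a pair $\gamma=(f,z)$, where $z$ is an inner vertex of the base of $f$. Between two consecutive terminals of the upper tree there is exactly one post, $f$ being their last common ancestor. The *edges of the post* are the edges at $z$ crossed by the path of $\hat Z$ between these terminals.

A *pocket* is a closed disk bounded by a cycle of $\hat G$ made of two paths with the same ends $a,b$. One, the *top*, is part of the base of a new face $f$ outside the disk. The other, the *chain*, consists of old edges. Both are directed from the left end $a$ to the right end $b$. A post is *inside* the pocket if both its neighbouring terminals are. The *end posts* are the posts, if any, just before the first terminal of the pocket and just after the last. They sit at $a$ and $b$.

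The next lemma is where (c) is used.

**Lemma 2.** *If the top of a pocket has inner vertices, then one of them is joined to an inner vertex of the chain by a path of old edges through the interior of the pocket.*

**Proof.** Consider the plane graph formed by the top and all old edges in the pocket. If there is no such path, then by planarity one of its faces $\Phi$ within the pocket is incident with both $a$ and $b$. This face is either an old face of $G$, or the union of the faces in the subtree of $\hat Z$ below one edge $e'$ of the top.

In the first case $ab$ is a common edge of $\Phi$ and $f$. Since the top has inner vertices, $ab$ must be the parent edge of $f$. That edge is new, contrary to (a).

In the second case one end, say $a$, is not on $e'$. So $\Phi$ is not a single lens, and some face of $G$ in the subtree contains $a$. The path from the root to this face passes through $f$, which contains $a$, and then crosses $e'$. This contradicts (c). □

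*Drawings in a strip*

Let $V_i$ be the set of vertices of $f_i$ other than $s,t$. The vertices in $V_0\cup V_1$, and the edges of $f_0,f_1$ in $\hat G$, form the *border*.

A *drawing* gives each vertex $v\ne s,t$ a position $p_v=(x_v,y_v)$, with $V_i$ on the line $y=i$ in strictly increasing order from $s$ to $t$. We put $s$ and $t$ at infinity:

$$u_v=(x_v,y_v,1),\qquad u_s=(-1,0,0),\qquad u_t=(1,0,0).$$

The vector of an edge is $\overrightarrow{vw}=p_w-p_v$, with the conventions $\overrightarrow{sv}=\overrightarrow{vt}=(1,0)$ and $\overrightarrow{wv}=-\overrightarrow{vw}$. A drawing with positive weights $\omega$ on the non-border edges is *balanced* if

$$\sum_{vw}\omega_{vw}\,\overrightarrow{vw}=0\quad\text{at every non-border vertex }v\neq s,t. \tag{2}$$

By (2), there are linear forms $\psi_\varphi$ on $\mathbf R^3$, one for each face $\varphi\ne f_0,f_1$, such that across each weighted edge directed from $v$ to $w$,

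$$\psi_{\rm left}-\psi_{\rm right}=\omega_{vw}\det(u_v,u_w,\cdot). \tag{3}$$

The height $h_v=\psi_\varphi(u_v)$ is the same for all these faces $\varphi$ at $v$. In $\mathbf R^4$, with coordinates $(x,y,\sigma,h)$, put

$$P_v=(u_v,h_v),\qquad A_\varphi=h-\psi_\varphi(x,y,\sigma),\qquad A_{f_0}=y,\qquad A_{f_1}=\sigma-y.$$

By (3), the form $A_\varphi$ of a lens is a positive combination of the forms of the two faces of $G$ at its edge. Two lenses on the same edge come in their natural order.

We use Tutte's theorem [9] in the following form (see [8, Section 12.2]). Suppose one face of a 3-connected plane graph is drawn as a strictly convex polygon, and all other vertices are in equilibrium for positive weights. Then the other faces are strictly convex polygons that tile it.

**Lemma 3.** *For a balanced drawing of $\hat G$, the $P_v$ span the cone over a 3-polytope with graph $G$. Its facet inequalities are $A_\varphi\ge0$, for the faces $\varphi$ of $G$.*

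**Proof.** Merge parallel edges, adding their weights, and work in $G$. The vertices off $f_1$ induce a connected graph containing $V_0$. By (2) and the maximum principle, they all have $y<1$. Each $v\in V_1$ has such a neighbour. So, by (3), the slope of the heights along $y=1$ increases at $v$ by $\sum_{w\notin f_1}\omega_{vw}(1-y_w)>0$.

Hence the $P_v$ with $v\in f_1$ span the cone over a strictly convex polygon in the hyperplane $y=\sigma$, and $h_s+h_t>0$. Adding a multiple of $x$ to all the $\psi_\varphi$, we may assume $h_s,h_t>0$.

Let $o=(0,-1,1)$. For small $\eta>0$, change coordinates by $u'=u+\eta ho$. All the $u'_v$ now have positive last coordinate. Put

$$\psi'_\varphi=\frac{\psi_\varphi}{1+\eta\psi_\varphi(o)}\quad(\varphi\ne f_0,f_1),\qquad \psi'_{f_0}(u')=-\frac{y'}{\eta}.$$

For every $\varphi\neq f_1$, the form $A_\varphi$ is a positive multiple of $h-\psi'_\varphi(u')$.

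If the forms $\alpha,\beta$, regarded as vectors, satisfy $\alpha-\beta=\omega\,u_v\times u_w$ as in (3), then $\alpha\times\beta=\omega(h_vu_w-h_wu_v)$. Therefore

$$(1+\eta\beta(o))\alpha-(1+\eta\alpha(o))\beta=\alpha-\beta+\eta\,o\times(\alpha\times\beta)=\omega\,u'_v\times u'_w.$$

So (3) holds for the primed data with positive weights. It also holds on each edge $vw\ne e$ of $f_0$, directed from $s$ towards $t$. Indeed, $\psi'_{\rm left}-\psi'_{f_0}$ and $\det(u'_v,u'_w,\cdot)$ both vanish at $u'_v,u'_w$, and both have positive $y'$-coefficient for small $\eta$.

Scale the $u'_v$ to have last coordinate 1. Summing (3) around a vertex off $f_1$ shows that it is in equilibrium for positive weights. The map $(u,h)\mapsto u'$ is injective on the hyperplane $y=\sigma$, so $f_1$ is drawn as a strictly convex polygon, with $st$ below $V_1$. By Tutte's theorem the other faces tile it, with the given orientation. By (3), the $\psi'_\varphi$ define a convex function on this polygon, creased along every inner edge. Its graph and the plane of $f_1$ bound the required polytope. □

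*Control of the forces*

The *force* of a post $\gamma=(f,z)$ is

$$F_\gamma=\begin{cases}\ \ \,\sum\omega_{zw}\overrightarrow{zw}\ \text{ over the edges of the post},& f\text{ not a root},\\ -\sum\omega_{zw}\overrightarrow{zw}\ \text{ over all other edges at }z,& f\text{ a root}.\end{cases}$$

We shall choose numbers $\theta_\gamma$, strictly increasing from left to right on each side, and disjoint open intervals around them. On the upper side put

$$\rho_\gamma=(\theta_\gamma,1),\qquad \xi_\gamma(x,y)=x-\theta_\gamma y=\det\big((x,y),\rho_\gamma\big).$$

Call $\gamma$ *firm* if $F_\gamma$ is a positive multiple of $(\theta,1)$ for some $\theta$ in its interval. On the lower side reverse the sign of the second coordinate. Our aim is a balanced drawing in which every post is firm.

We build it in *stages*. A stage has a subgraph $H$ of $\hat G$ that contains the border, with $H-\{s,t\}$ connected. Each face of $H$ is either a face of $\hat G$ or an *unfinished* pocket. The top of such a pocket lies on a new face that is a face of $H$, and its ends are not both in $\{s,t\}$. We suppress the inner vertices of these tops, treating each top as one edge.

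The remaining vertices have a balanced drawing. The weights are smooth positive *functions of the positions*, defined near the current ones. The current positions solve, with nonsingular Jacobian, a square system consisting of (2) and one equation for each border vertex that is not suppressed.

A post $(f,z)$ is *placed* if $f$ is a face of $H$ and $z$ is not suppressed. Its force is computed in $H$. A placed post is *guided* if

- its only edges in $H$ are the two on $f$,
- $\xi_\gamma$ is positive on both of them, directed from left to right, and
- $\xi_\gamma(F_\gamma)=0$ holds identically or is an equation of the system.

We require two properties of every stage.

(I) If $\gamma$ is inside an unfinished pocket, then $\xi_\gamma$ is positive on every edge of its chain.

(II) Every placed post is firm or guided.

The force of a guided post may be zero for some time. Guiding ensures that it has the correct direction as soon as a later step makes it nonzero.

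Two operations preserve nonsingularity.

*Subdivision.* To put a vertex $z$ at $(1-\lambda)p_a+\lambda p_b$ on a top of weight $\omega$, give $az$ and $zb$ the weights $\omega/\lambda$ and $\omega/(1-\lambda)$. If $a=s$, put $z$ at $p_b-(\lambda,0)$ by giving $sz$ and $zb$ the weights $\omega$ and $\omega/\lambda$. The case $b=t$ is symmetric. Equation (2) at $z$ determines $p_z$, and eliminating $p_z$ returns the former system. On a border top, use instead the equation that fixes $x_z$.

*Insertion.* Add edges whose weights are $\varepsilon$ times smooth positive functions. We may also add vertices, provided all their edges have weight $\varepsilon$ and each is joined to an earlier vertex by a path avoiding $s,t$. Divide the equations of the added vertices by $\varepsilon$. At $\varepsilon=0$ the Jacobian is block triangular, and its new block is a nonsingular Laplacian. By the implicit function theorem, there is a nearby nonsingular solution for small $\varepsilon>0$. Existing strict inequalities, including firmness, are preserved.

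Call a pocket *flat* if its chain lies on the line of its top.

**Lemma 4.** *At any stage the following hold.*

(i) *A guided post has $F_\gamma=\mu\rho_\gamma$ with $\mu\ge0$.*

(ii) *If an unfinished pocket has a post inside and is not flat, then all inner vertices of its chain are strictly below its top, and its end posts are firm.*

(iii) *If there are unfinished pockets and each has a post inside, then one of them is not flat.*

**Proof.** Freeze the weights and the border positions, and define the forms $\psi_\varphi$ for $H$ by (3). Restore the suppressed vertices by subdivision, and insert the rest of $\hat G$ with weight $\varepsilon$. The frozen system is nonsingular because $H-\{s,t\}$ is connected. Applying Lemma 3 and letting $\varepsilon\to0$, we get $0\le y_v\le1$ and

$$\psi_\varphi(u_v)\le h_v\quad\text{for all faces }\varphi\ne f_0,f_1\text{ and vertices }v\text{ of }H. \tag{4}$$

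By (3) and (4), a vertex with $\psi_\varphi(u_v)=h_v$ lies weakly on the side of $\varphi$ of every weighted edge of $\varphi$. We call this the *side rule*.

(i) Let $\gamma=(f,z)$. If $f$ is the root, then

$$\mu=\sum_{w\ne s,t}\omega_{zw}(1-y_w)\ge0. \tag{5}$$

Otherwise let $z^-z$ and $zz^+$ be its two edges. Then

$$\mu\,\xi_\gamma(\overrightarrow{z^-z})=\omega_{zz^+}\det(\overrightarrow{z^-z},\overrightarrow{zz^+}), \tag{6}$$

which is nonnegative by the side rule for $f$.

(ii) Let $\varphi$ be the pocket. Its chain is weakly below its top, by the side rule or by $y\le1$. Suppose an inner vertex $v$ of the chain is on the line of the top. By (I), $u_v$ is a positive combination of $u_a$ and $u_b$. The line of a chain edge at $v$ has $a$ and $b$ weakly on the same side, so it contains both. Continuing along the chain, we find that $\varphi$ is flat.

Now suppose an end post, say the one at $z=b$, is not firm. It is then guided, with $\mu=0$. For a root post, (5) puts the last edge of the chain on the line $y=1$. Otherwise $z^-=a$, and $z$ lies strictly between $z^-$ and $z^+$ on a line. Hence $\psi_\varphi(u_{z^+})=\psi_f(u_{z^+})=h_{z^+}$. The side rule for the last edge of the chain applies to both $z^-$ and $z^+$, so this edge is on their line. In either case $\varphi$ is flat, by the preceding paragraph.

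(iii) Suppose all are flat. Restore the suppressed vertices, give the missing edges weight $\varepsilon$, and put the missing vertices in equilibrium while holding $H$ fixed. The vertices in each pocket then lie on its line. The resulting loads on its boundary vertices are $O(\varepsilon)$ and parallel to the line. They sum to zero unless an end is $s$ or $t$.

The boundary edges of the pocket are nonzero vectors along this line. So the loads can be cancelled one after another, by changing the weights by $O(\varepsilon)$ along a spanning path of the boundary. Let this path finish at $s$ or $t$ if either is present. For a border top use the chain alone, since border vertices need no equilibrium.

We obtain a balanced drawing of $\hat G$ in which a pocket with a post inside lies on a line. Such a pocket has at least two faces. They cannot all be lenses, since two adjacent lenses would give parallel edges in the top. So a face of $G$ other than $f_0,f_1$ lies on a line, contrary to Lemma 3. □

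**Lemma 5.** *For suitable $\theta_\gamma$, there is a balanced drawing of $\hat G$ in which every post is firm.*

**Proof.** Since $Z$ has no cycle, there is a path $s,v_1,\dots,v_m,t$ of old edges. If it misses $V_1$, join it to $V_1$ by a path from Lemma 2, and do the same for $V_0$. These paths and the border form the first $H$.

Give $sv_1$ the weight $x_{v_1}$, give $v_mt$ the weight $m+1-x_{v_m}$, and give the other old edges weight 1. At the vertex $z$ of each placed post $\gamma$, impose the equation

$$\xi_\gamma\Big(\sum\omega_{zw}\overrightarrow{zw}\Big)=0,$$

where the sum is over all weighted edges at $z$, including those inserted later.

If all $\theta_\gamma$ are zero, the system splits into two nonsingular Laplace problems. The solution has $x_{v_i}=i$, with $x$ constant on each joining path. A joining path to $V_1$ rises strictly, because its end is the only vertex held at $y=1$. Likewise, one to $V_0$ falls strictly.

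Now choose the $\theta_\gamma$ small and strictly increasing on each side, and take the nearby solution. The placed posts are guided. Property (I) holds on the path from $s$ to $t$. A joining path that ends at the post $\gamma$ has direction $\rho_\gamma$, and

$$\xi_\delta(\rho_\gamma)=\theta_\gamma-\theta_\delta. \tag{7}$$

The chain on its left traverses it forwards and the chain on its right traverses it backwards, so (7) gives (I) there too. This is the first stage. We advance by three kinds of step.

*Step 1.* If an unfinished pocket has no post inside, it consists of one terminal and some old faces. Insert all of it with weight $\varepsilon$.

When Step 1 is not available and $H\neq\hat G$, Lemma 4 supplies an unfinished pocket that is not flat. Its end posts are firm. Apply one of the next two steps to it.

*Step 2: the top has inner vertices.* Take the path of Lemma 2, from $z$ on the top to $v$ on the chain, and let $\gamma=(f,z)$. By (I) and Lemma 4(ii), the half-line from $p_v$ in direction $\rho_\gamma$ meets the relative interior of the top at a point other than $p_v$. Put $z$ there by subdivision, and insert the path with weight $\varepsilon$.

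As $\varepsilon\to0$, the vertices of the path become evenly spaced between $p_v$ and $p_z$. The force $F_\gamma$ is $\varepsilon$ times the vector of the path edge entering $z$. So $\gamma$ is firm for small $\varepsilon$, and (7) gives (I) for the two resulting pockets.

*Step 3: the top is the parent edge of a new face $f'$.* Let $a=z_0,z_1,\dots,z_{k+1}=b$ be the vertices of $f'$ on the chain. By planarity they come in the same order on the base of $f'$, which therefore cuts off $k+1$ pockets. Put $\gamma_i=(f',z_i)$ for $1\le i\le k$. Insert the tops $z_iz_{i+1}$ with weights $\varepsilon\lambda_i$, where

$$\lambda_0=1,\qquad \lambda_i=\lambda_{i-1}\,\frac{\xi_{\gamma_i}(\overrightarrow{z_{i-1}z_i})}{\xi_{\gamma_i}(\overrightarrow{z_iz_{i+1}})}.$$

By (I), the numerators and denominators are positive. We have $\xi_{\gamma_i}(F_{\gamma_i})=0$ identically, so each $\gamma_i$ is guided. The new pockets inherit (I).

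Among the posts already placed, a step alters the edges only of firm end posts. So the other guided posts remain guided, and (II) is preserved. Every step enlarges $H$, so we reach $H=\hat G$.

At that point Lemma 3 shows that each vertex of $V_1$ has a neighbour with $y<1$, and that no three consecutive vertices of a face of $G$ other than $f_0,f_1$ are collinear. So $\mu>0$ in (5) and (6), and every guided post is firm. □

*Completion of the proof of Theorem 1*

Take the drawing of Lemma 5. Firmness is an open condition, so we may perturb the weights and border positions to rational constants, and take all positions and forms rational.

Let $g_\varphi\in\mathbf R^2$ be the pair of $x$- and $y$-coefficients of $\psi_\varphi$, and let $J$ be the counterclockwise quarter turn. By (3), $g_{\rm left}-g_{\rm right}=\omega_{vw}J\overrightarrow{vw}$. Summing around the vertex of a post $\gamma$ between consecutive upper terminals $\varphi,\varphi'$ gives

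$$g_{\varphi'}-g_\varphi=-JF_\gamma.$$

These differences are positive multiples of $(1,-\theta)$, with $\theta$ strictly increasing. So the upper terminals give a strictly concave polygonal line running to the right. The lower terminals give a strictly convex one. Summing around $s$ shows that the first upper point is vertically above the first lower point, and summing around $t$ shows the same for the last points. Thus the points $g_\varphi$ of the terminals are, in cyclic order, the corners of a convex polygon.

Let $\ell$ be a rational linear form that is positive on all the $P_v$. Let $Q$ be the section of the cone of Lemma 3 by the hyperplane $\sigma+\eta\ell=1$, for small rational $\eta>0$, and use $(x,y,h)$ as coordinates on it. As $\eta\to0$, the gradient of $A_\varphi$ on this hyperplane tends to

$$(-g_\varphi,1)\ \text{ for a terminal},\qquad (0,1,0)\ \text{ for }f_0,\qquad (0,-1,0)\ \text{ for }f_1. \tag{8}$$

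For small $\eta$, the directions $r_\varphi$ of the terminal gradients are therefore the corners of a convex spherical polygon. For large $M$, the vector $(0,1,M)$ has positive inner product with every vector in (8) except the last, where it is negative. So the polygon lies in an open hemisphere and misses $f_1^*$, and Lemma 1 applies.

Two cases were set aside. Suppose first that a face at $e$, say $f_0$, is clipped. Then $f_1$ is new by (b). Mark $f_0$ as new and carry out the construction. The points $-g_\varphi$ of the upper terminals form a strictly convex polygonal line, and their convex hull with the upward direction has all of them as corners. By (8), the upper $r_\varphi$ together with $f_0^*$ satisfy Lemma 1 for the original marking.

Suppose finally that $Z$ is a single node $f_1$, which is new by (b). Mark one edge $e$ of $f_1$ as new and the other face $f_0$ at $e$ as clipped, and apply the preceding case. Then move the corner $f_0^*$ slightly along $e^*$. It becomes the point for the lens of $e$, and Lemma 1 applies to the original marking.

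All these choices, and those in Lemma 1, can be made with rational directions. So $\mathbf K$ can be defined by integer data. □

**Corollary 1.** *Realizability of a marking of a 3-connected plane graph can be decided in polynomial time.*

**Proof.** Conditions (a) and (b) are immediate to check. For (c), try each edge $e$ and inspect the path to each node. □

## 4. On adjacency and the dimension of $\mathbf K^\Delta$

Let $\mathbf K\subset\mathbf R^3$ have at least two bounded facets, and suppose that its bounded edges form a 2-connected graph. Then $\dim\mathbf K^\Delta=3$, and the old and clipped faces form a disk $D$ that depends only on the type of $\mathbf K$. Its boundary is a polygon $\Pi$ through the vertices that have rays, and the new faces dissect $\Pi$ by diagonals. Call a pair of vertices of $\Pi$ *free* if no facet of $\mathbf K$ contains both.

**Corollary 2.** *Under these assumptions, let $\mathbf L$ range over the polyhedra in $\mathbf R^3$ of the same type as $\mathbf K$.*

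(i) *A dissection of $\Pi$ is formed by the new faces of some $\mathbf L^\Delta$ iff any two vertices of a common piece are consecutive on $\Pi$ or form a free pair.*

(ii) *Two vertices are adjacent on some $\mathbf L^\Delta$ iff they form an evident edge or a free pair.*

(iii) *They are adjacent on every $\mathbf L^\Delta$ iff they form an evident edge, or a free pair that is crossed in $\Pi$ by no free pair.*

**Proof.** The condition in (i) says that each piece meets each face of $D$ in at most a vertex or an edge. This is exactly what is needed for $D$ and the dissection to form a simple 3-connected plane graph. Conditions (a) and (b) then hold. At each vertex, the faces that are not old fill at most one angle, so they form a path in $Z$. Hence every path in $Z$ is nonrevisiting, and Theorem 1 gives (i).

We claim that every free pair extends to a triangulation of $\Pi$ by free pairs. Let $a,b,c,d$ be consecutive vertices of a piece, with $bc$ free. If neither $ac$ nor $bd$ were free, these two interlacing pairs would lie on faces of $D$. By planarity the faces would coincide, although $bc$ is free. So the piece can be split by a free pair. Both parts again have a free side, and the claim follows by induction.

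The edges of $D$ are the evident edges, so (i) and the claim give (ii). They also show that a free pair crossed by another can be avoided. Conversely, suppose a dissection as in (i) omits a free pair. Then this pair is crossed by a diagonal of the dissection or by two vertices of a common piece. In both cases the crossing pair is free. This gives (iii). □

It remains to treat the case in which $\mathbf K^\Delta$ is not three-dimensional. If a facet $\mathbf F$ contains every vertex, then $\mathbf K^\Delta=\mathbf F^\Delta$, and its type is determined by that of $\mathbf K$. Otherwise the following theorem applies.

**Theorem 2.** *Let $\mathbf K\subset\mathbf R^3$ be three-dimensional and unbounded, with $N\ge1$ vertices, not all in one facet. Some $\mathbf L\subset\mathbf R^3$ of the same type has $\dim\mathbf L^\Delta<3$ iff the bounded edges of $\mathbf K$ form a path and no facet has more than two vertices. In that case $N\ge3$, and some $\mathbf L$ of the same type has $\dim\mathbf L^\Delta=3$ iff $N\ge4$.*

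**Proof.** The bounded edges form a connected graph, so $N\ge3$ under the hypothesis. Suppose $\mathbf L^\Delta$ is a polygon. A facet with three vertices would contain all of them. So there is no such facet, and in particular no bounded one. The bounded edges are sides of the polygon. They contain no cycle, because a cycle would enclose a bounded facet. Hence they form a path.

Conversely, such a type is specified by the number of rays on each side of each inner vertex of the path, at least one, and at each end, at least two. Let $Q$ have the vertices $(i,i^2,0)$, $1\le i\le N$. In the plane of vectors $(-\alpha,1,\beta)$, its normal cones are separated by the lines $\alpha=3,5,\dots,2N-1$.

Take a circle that crosses all these lines. Inscribe a polygon with corners at all the crossing points, and with the required number of sides on each arc between them. If $C$ is the cone dual to this polygon, then $\mathbf L=Q+C$ has the given type and $\mathbf L^\Delta=Q$.

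For $N=3$ the dimension is always 2. For $N\ge4$, let $s,t$ be the ends of the path and add the edge $e=st$. Triangulate one side of the resulting cycle from $s$ and the other from $t$. Mark the path old and everything else new. This graph is 3-connected and satisfies (a)–(c), so Theorem 1 gives $\mathbf L$ with $\dim\mathbf L^\Delta=3$. □

Thus in $\mathbf R^3$ the dimension criterion of [3] holds for all degenerate polyhedra outside one explicit family of types. The counterexample given there is its smallest member.

No polynomial test like Corollary 1 exists in $\mathbf R^4$ unless P = NP. After a projective transformation, any 4-polytope $Q$ has a direction from which only one facet is visible, and adding that half-line to $Q$ gives a polyhedron $\mathbf K$ with $\mathbf K^\Delta=Q$. So realizability with a single new facet already includes the recognition of face lattices of 4-polytopes, which is NP-hard [8]. In $\mathbf R^3$, we leave open the corresponding problem for sums $Q+C$ in which some vertices of $Q$ cease to be extreme.

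## References

[1] D. Barnette, Projections of 3-polytopes, Israel J. Math. 8 (1970) 304–308.

[2] D. Barnette and B. Grünbaum, On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs, in: The Many Facets of Graph Theory, Lecture Notes in Math. 110 (Springer, Berlin, 1969) 27–40.

[3] S.-J. Chung, K.G. Murty and S.Y. Chang, On $\mathbf K^\Delta$, Discrete Appl. Math. 15 (1986) 199–211.

[4] M. Joswig, V. Kaibel, M.E. Pfetsch and G.M. Ziegler, Vertex-facet incidences of unbounded polyhedra, Adv. Geom. 1 (2001) 23–36.

[5] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni and V. Gurvich, Generating all vertices of a polyhedron is hard, Discrete Comput. Geom. 39 (2008) 174–190.

[6] V. Klee, Paths on polyhedra I, J. Soc. Indust. Appl. Math. 13 (1965) 946–956.

[7] A. Ribó Mor, G. Rote and A. Schulz, Small grid embeddings of 3-polytopes, Discrete Comput. Geom. 45 (2011) 65–87.

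[8] J. Richter-Gebert, Realization Spaces of Polytopes, Lecture Notes in Math. 1643 (Springer, Berlin, 1996).

[9] W.T. Tutte, How to draw a graph, Proc. London Math. Soc. (3) 13 (1963) 743–767.

[10] G.M. Ziegler, Lectures on Polytopes (Springer, New York, 1995).
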